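# A proof by a single separation of the Boţ–Wanka theorem on subdifferential calculus and Fenchel duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be proper, convex and lower semicontinuous functions on locally convex spaces, and let $A$ be a continuous linear mapping such that $f+g\circ A$ is proper. Boţ and Wanka proved that a weak\* closedness condition on the epigraphs of $f^*$ and $g^*$ is equivalent to the exact formula for $(f+g\circ A)^*$ and implies the subdifferential sum formula. We prove their theorem, under the same hypotheses, by separating a polytope from a closed convex set. The argument uses no biconjugates, no separation in the dual space and no special treatment of vertical hyperplanes.

**Key Words.** regularity condition, subdifferential sum formula, Fenchel duality, strict separation

**AMS subject classification.** 49N15, 90C25, 90C46

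## 1 Introduction

The formula $\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax)$ for convex functions requires a regularity condition. The classical conditions are of interior-point type (cf. [10], [12]). For the sum of two functions on a Banach space, Burachik and Jeyakumar [5] replaced them by the weak\* closedness of $\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$. Boţ and Wanka [4, Theorem 3.1] treated $f+g\circ A$ in locally convex spaces and showed that the corresponding condition characterizes the exact formula for the conjugate. Their result is Theorem 3.1 below.

The difficulty lies in describing $\operatorname{epi}((f+g\circ A)^*)$ as a weak\* closure. In [4] this description is assembled from the Moreau–Rockafellar theorem and a theorem of Fitzpatrick and Simons [7]. For sums, Borwein, Burachik and Yao [1, Corollary 3.8] start instead from an $\varepsilon$-subdifferential formula of the type of Hiriart-Urruty and Phelps [8]. The simplest earlier route known to us uses a perturbation function (cf. [2], [3]). It applies the Fenchel–Moreau biconjugation theorem twice, once in the primal variables and once in the weak\* dual. One can also separate directly in the dual and treat vertical hyperplanes as an additional case, as Dinh, Goberna and Volle do for indicator functions in [6, Lemma 5].

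Here the description is obtained from one application of the strict separation theorem in the primal space. We separate the epigraph of $(x,y)\mapsto f(x)+g(y)$ from a polytope, chosen so that the separating functional itself gives the required weak\* approximation. No other theorem is quoted in the proof.

Separating an epigraph from a convex set lying below it is the classical method in Fenchel duality (cf. [10]). Restricting attention to finitely many directions in order to get weak\* approximations is familiar from Ioffe's approximate subdifferential calculus [9]. Our contribution is the proof of Proposition 2.2, which we have not found in the literature. All the statements are known, and the short deductions from that proposition are essentially those of [4].

Section 2 fixes the notation and contains the separation argument. Section 3 completes the proof of the theorem and compares it with the earlier ones. Section 4 recovers the Fenchel duality theorem of [4], and Section 5 concludes.

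## 2 Notation and preliminary results

Let $X$ and $Y$ be real locally convex spaces with continuous duals $X^*$ and $Y^*$. The space $X^*$ carries the weak\* topology and $X^*\times\mathbb R$ the product topology. We write $\operatorname{cl}$ for the closure and $\operatorname{co}$ for the convex hull.

A function $\varphi:X\to\mathbb R\cup\{+\infty\}$ has *domain* $\operatorname{dom}(\varphi)=\{x:\varphi(x)<+\infty\}$ and *epigraph* $\operatorname{epi}(\varphi)=\{(x,t)\in X\times\mathbb R:\varphi(x)\le t\}$. It is *proper* if its domain is nonempty. In that case its *conjugate*
$$\varphi^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-\varphi(x)\}$$
never takes the value $-\infty$. The set $\operatorname{epi}(\varphi^*)$ is closed, being an intersection of closed half-spaces. The *subdifferential* at $x\in\operatorname{dom}(\varphi)$ is
$$\partial\varphi(x)=\{x^*\in X^*:\varphi(z)-\varphi(x)\ge\langle x^*,z-x\rangle\ \ \forall z\in X\}.$$
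By these definitions, the Young–Fenchel inequality $\varphi(x)+\varphi^*(x^*)\ge\langle x^*,x\rangle$ holds, with equality exactly when $x^*\in\partial\varphi(x)$.

We shall use the following form of the Hahn–Banach theorem.

**Theorem 2.1** (cf. [11, Theorem 3.4(b)]) *Let $C$ and $P$ be disjoint nonempty convex subsets of a real locally convex space, with $C$ closed and $P$ compact. Then there are a continuous linear functional $\ell$ and $s\in\mathbb R$ such that $\ell<s$ on $C$ and $\ell>s$ on $P$.*

(The spaces in [11] are Hausdorff. The general case follows by factoring out $\operatorname{cl}\{0\}$.)

Throughout the paper we make the following assumption.

**(H)** The mapping $A:X\to Y$ is linear and continuous. The functions $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $A(\operatorname{dom}(f))\cap\operatorname{dom}(g)\neq\emptyset$.

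Let $A^*$ be the adjoint of $A$. Put $h=f+g\circ A$ and
$$E=\operatorname{epi}(f^*)+\{(A^*y^*,t):(y^*,t)\in\operatorname{epi}(g^*)\}.$$
In other words,
$$(x^*,r)\in E\iff f^*(x^*-A^*y^*)+g^*(y^*)\le r\ \text{ for some }y^*\in Y^*.\tag{1}$$
The regularity condition of Boţ and Wanka is
$$(RC_A):\qquad E\text{ is closed in }X^*\times\mathbb R.$$

Adding the Young–Fenchel inequalities for $f$ at $x$ and for $g$ at $Ax$, and taking the supremum over $x$, gives
$$h^*(x^*)\le f^*(x^*-A^*y^*)+g^*(y^*)\qquad\forall x^*\in X^*,\ \forall y^*\in Y^*.\tag{2}$$

**Proposition 2.2** *Under (H), $\operatorname{epi}(h^*)=\operatorname{cl}(E)$.*

**Proof.** By (1) and (2), $E$ is contained in the closed set $\operatorname{epi}(h^*)$. For the converse it suffices to show that $(p,r)\in\operatorname{cl}(E)$ whenever $h^*(p)<r$, since we can then let $r$ decrease to $h^*(p)$. Given $z_1,\dots,z_n\in X$, we shall find $q\in X^*$ with
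$$(q,r)\in E\qquad\text{and}\qquad|\langle q-p,z_i\rangle|<1,\quad i=1,\dots,n.$$
This is enough, because such inequalities define a base of weak\* neighborhoods of $p$.

The affine function $a(x)=\langle p,x\rangle-r$ satisfies $a<h$ on $X$. Choose $x_0\in\operatorname{dom}(h)$ and put
$$M=h(x_0)-a(x_0)>0,\qquad K=\operatorname{co}\{0,\ x_0,\ x_0\pm Mz_1,\ \dots,\ x_0\pm Mz_n\}.$$
In $X\times Y\times\mathbb R$ consider the sets
$$C=\{(x,y,t):f(x)+g(y)\le t\},\qquad P=\{(x,Ax,a(x)):x\in K\}.$$
The set $C$ is closed and convex by (H). The set $P$ is the convex hull of finitely many points, hence compact. They are disjoint because $a<h$. By Theorem 2.1, some functional
$$\ell(x,y,t)=\langle u^*,x\rangle+\langle y^*,y\rangle-\lambda t,\qquad (u^*,y^*,\lambda)\in X^*\times Y^*\times\mathbb R,$$
is less than a number $s$ on $C$ and greater than $s$ on $P$. Comparing its values at $(x_0,Ax_0,h(x_0))\in C$ and $(x_0,Ax_0,a(x_0))\in P$ gives $\lambda M>0$. After dividing $\ell$ and $s$ by $\lambda$, we may assume that $\lambda=1$.

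Let $q=u^*+A^*y^*$. The inequality on $C$ yields $f^*(u^*)+g^*(y^*)\le s$. Together with (2) and the inequality on $P$, this gives
$$\langle q,x_0\rangle-h(x_0)\ \le\ f^*(u^*)+g^*(y^*)\ <\ r+\langle q-p,x\rangle\qquad\forall x\in K.\tag{3}$$
For $x=0$, the second inequality shows that $(q,r)\in E$. For $x=x_0\pm Mz_i$, the two outer terms give
$$-M=\langle p,x_0\rangle-r-h(x_0)<\pm M\langle q-p,z_i\rangle,$$
that is, $|\langle q-p,z_i\rangle|<1$. $\square$

**Remark 1.** Each point in the definition of $K$ has its own role. The point $x_0$ prevents the hyperplane from being vertical, the origin gives $(q,r)\in E$, and the points $x_0\pm Mz_i$ keep $q$ close to $p$.

## 3 The subdifferential sum formula

We can now prove the main theorem of [4].

**Theorem 3.1** (Boţ and Wanka) *Assume (H).*

*(i) $(RC_A)$ holds if and only if, for every $x^*\in X^*$,*
$$(f+g\circ A)^*(x^*)=\inf_{y^*\in Y^*}\{f^*(x^*-A^*y^*)+g^*(y^*)\}$$
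*with the infimum attained.*

*(ii) If $(RC_A)$ holds, then for every $x\in\operatorname{dom}(f)\cap A^{-1}(\operatorname{dom}(g))$,*
$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax).$$

**Proof.** (i) By Proposition 2.2, $(RC_A)$ is equivalent to $\operatorname{epi}(h^*)\subseteq E$. By (1), this inclusion says that whenever $h^*(x^*)$ is finite, some $y^*$ satisfies
$$f^*(x^*-A^*y^*)+g^*(y^*)\le h^*(x^*),$$
that is, gives equality in (2). When $h^*(x^*)=+\infty$, every $y^*$ gives equality in (2). This proves (i).

(ii) The inclusion "$\supseteq$" follows by adding the subgradient inequalities for $f$ and $g$. Let $x^*\in\partial h(x)$, so that $h(x)+h^*(x^*)=\langle x^*,x\rangle$. Take $y^*$ attaining the infimum in (i) and put $u^*=x^*-A^*y^*$. Then
$$\big[f(x)+f^*(u^*)-\langle u^*,x\rangle\big]+\big[g(Ax)+g^*(y^*)-\langle y^*,Ax\rangle\big]=0.$$
Both brackets are nonnegative, so both vanish. Hence $u^*\in\partial f(x)$, $y^*\in\partial g(Ax)$ and $x^*=u^*+A^*y^*$. $\square$

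**Remark 2.** To compare this proof with the biconjugation route (cf. [2], [3]), let
$$\theta(x^*)=\inf_{y^*\in Y^*}\{f^*(x^*-A^*y^*)+g^*(y^*)\}.\tag{4}$$
That route reaches Proposition 2.2 through the following steps:

1. Apply the Fenchel–Moreau theorem in the primal variables to obtain $\theta^*=h$ on $X$.
2. Check that $\theta$ is convex and that its lower semicontinuous envelope $\operatorname{cl}(\theta)$ is proper.
3. Identify the dual of $X^*$ with $X$, and apply the Fenchel–Moreau theorem in $X^*$ to obtain $h^*=\operatorname{cl}(\theta)$.
4. Check that $\operatorname{epi}(\theta)$ and $E$ have the same closure.

These steps are brief once the Fenchel–Moreau theorem is quoted. The usual proof of that theorem, however, already contains a separation, a normalization of the hyperplane and a further argument for vertical hyperplanes. The proof of Proposition 2.2 replaces both that theorem and the four steps by one separation, one normalization and the evaluation of (3) at finitely many points. It does not even use the convexity of $E$ or $\theta$. Of the weak\* topology it uses only the definition.

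## 4 The weaker condition for Fenchel duality

Proposition 2.2 also yields the duality theorem [4, Theorem 4.1]. The function $\theta$ in (4) is denoted there by $f^*\square A^*g^*$, and the regularity condition is
$$(FRC_A):\qquad \theta\text{ is lower semicontinuous and }\ \operatorname{epi}(\theta)\cap(\{0\}\times\mathbb R)=E\cap(\{0\}\times\mathbb R).$$

**Theorem 4.1** (Boţ and Wanka) *Assume (H) and $(FRC_A)$. Then*
$$\inf_{x\in X}\{f(x)+g(Ax)\}=\sup_{y^*\in Y^*}\{-f^*(-A^*y^*)-g^*(y^*)\},$$
*and the supremum is attained.*

**Proof.** The left-hand side is $-h^*(0)$, so we need a $y^*$ giving equality in (2) at $x^*=0$. If $h^*(0)=+\infty$, every $y^*$ does. Suppose that $h^*(0)$ is finite. By (1), (2) and Proposition 2.2,
$$E\subseteq\operatorname{epi}(\theta)\subseteq\operatorname{epi}(h^*)=\operatorname{cl}(E).$$
Since $\operatorname{epi}(\theta)$ is closed, it equals $\operatorname{epi}(h^*)$. The second part of $(FRC_A)$ now gives $(0,h^*(0))\in E$, and (1) provides the required $y^*$. $\square$

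## 5 Conclusions

Under the original hypotheses (H), the Boţ–Wanka theorem follows from the definitions and one strict separation of a polytope from a closed convex set. The same separation gives strong Fenchel duality under $(FRC_A)$. The Moreau–Rockafellar, Fitzpatrick–Simons and Fenchel–Moreau theorems are not needed for either result.
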